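\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xh}{\hat{X}}
\newcommand{\Xt}{\tilde{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{A Symmetry Proof for Model-X Knockoffs with Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A drawback of imputing missing entries before variable selection is that
imputation can change the distribution of the data, and so void the False
Discovery Rate (FDR) guarantee of model-X knockoffs \cite{candes}. Koyuncu,
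Gittens and Yener \cite{kgy} proved that, under two conditional independence
assumptions, imputing from the known distribution of the explanatory
variables causes no such change. In this work, we first prove their theorem
by a single use of the chain rule, which shows that the hidden values and
their imputations play identical roles. The proof needs no lemma and no
densities. Next, we recover FDR control. Finally, we show that the assumption
on the response is necessary when entries are missing completely at random.
\end{abstract}

\section{Introduction}

A feature selection algorithm is more useful when it comes with a bound on its
mistakes, and model-X knockoffs \cite{candes} supplies one. Given explanatory
variables $X=(X_1,\dots,X_d)$ and a response $Y$, write $X_{-j}$ for $X$
without its $j$th entry and $\mathcal{H}_0=\{j: Y\indep X_j\mid X_{-j}\}$ for
the set of null variables. The method returns a set $\hat S$ whose FDR
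\cite{bh} is at most a chosen level $q$:
\begin{equation}\label{eq:fdr}
  \E\left[\frac{|\hat S\cap\mathcal{H}_0|}{\max(1,|\hat S|)}\right]\le q .
\end{equation}
The response may depend on $X$ in any way, but the distribution $\P_X$ must be
known and the data must be complete.

When entries are missing, it is natural to fill them in using $\P_X$. Such an
imputation ignores both the response and the reason the entries went missing,
so it can alter the joint distribution of $X$ and $Y$. The main theorem of
Koyuncu, Gittens and Yener \cite[Proposition 3]{kgy} rules this out under two
conditions: Missing At Random (MAR) and Missingness with Ignorable Response
(MIR).

Their proof calculates the distribution of an imputed row and transforms it
until it matches the original. So do the related arguments in
\cite{manski,mks}. We instead keep the hidden values and their imputations
together in one joint distribution. Written in the order in which the data
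arise, that distribution is already symmetric in the two. The symmetry is of
the kind familiar from Gibbs sampling \cite{geman,lwk}.

Section \ref{sec:background} recalls knockoffs and states the two conditions.
Section \ref{sec:main} contains the proofs. Section \ref{sec:discussion}
compares them with earlier work, and Section \ref{sec:conclusion} concludes.
The contributions of this work are to
\begin{itemize}
  \item prove the theorem of \cite{kgy} from one factorization, for arbitrary
  distributions, in the stronger form that the true and imputed rows are
  exchangeable;
  \item show that MIR is also necessary for a class of mechanisms that
  includes the one simulated in \cite{kgy}.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Notation, chosen to agree with \cite{kgy}.}
\smallskip
\begin{tabular}{rl}
\toprule
Symbol & Meaning\\
\midrule
$X,\ \Xh,\ \Xt$ & True, imputed and knockoff explanatory variables\\
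$Y$ & Response, always observed\\
$R,\ \rb$ & Random missingness pattern, and a fixed value of it\\
$o,\ m$ & The index sets $\{j:\rb_j=1\}$ and $\{j:\rb_j=0\}$\\
$Q_{X_m\mid X_o}$ & Imputation model used for the pattern $\rb$\\
$\eqd$ & Has the same distribution as\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}\label{sec:background}

\subsection{Model-X Knockoffs}

A knockoff sampler draws $\Xt$ from $X$, without using $Y$, so that when
$X\sim\P_X$ the distribution of $(X,\Xt)$ is unchanged by swapping any $X_j$
with $\Xt_j$. It is applied independently to each of $N$ rows. A scoring
function of the augmented data then gives scores $T_j$ and $\tilde T_j$ to
column $j$ and its knockoff. Swapping these two columns must swap their scores
and leave the others alone. With $W_j=T_j-\tilde T_j$, the selected set is
$\hat S=\{j:W_j\ge\tau\}$, where $\tau$ is the least positive
$s\in\{|W_1|,\dots,|W_d|\}$ satisfying
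\[
  1+|\{j:W_j\le -s\}|\le q\,|\{j:W_j\ge s\}|,
\]
and $\tau=\infty$ if there is none. If the rows are independent samples from
$\P_{X,Y}$, then \eqref{eq:fdr} holds \cite[Theorem 3.4]{candes}. We use this
fact only in Proposition \ref{prop:fdr}.

\subsection{Missing Data and Imputation}

A row is a triple $(X,Y,R)$ with an arbitrary distribution on
$\mathbb{R}^d\times\mathbb{R}\times\{0,1\}^d$, where $R_j=1$ means that $X_j$
is observed.\footnote{Any standard Borel spaces may replace the copies of
$\mathbb{R}$. Conditional distributions are probability kernels. A vector with
an empty index set is a constant, so the patterns with $m=\emptyset$ or
$o=\emptyset$ need no separate treatment.} A pattern $\rb$ is \emph{probable}
if $\P(R=\rb)>0$. The imputed row $\Xh$ is defined as follows: given $(X,Y,R)$
with $R=\rb$,
\begin{equation}\label{eq:impute}
  \Xh_o=X_o,\qquad \Xh_m\sim Q_{X_m\mid X_o}(\cdot\mid X_o).
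\end{equation}
The two conditions of \cite{kgy} are that, for every probable $\rb$,
\begin{align}
  \one\{R=\rb\}&\indep X_m\mid X_o,Y, \tag{MAR}\\
  Y&\indep X_m\mid X_o. \tag{MIR}
\end{align}
As usual, $A\indep B\mid C$ means that $B$ can be deleted from the conditional
distribution of $A$ given $(B,C)$, and the relation is symmetric in $A$ and
$B$. The first condition is the ``everywhere'' form \cite{seaman} of Rubin's
MAR \cite{rubin}.\footnote{In \cite{kgy} this conditional independence is
displayed as $p(\x_m\mid\x_o,y,\rb)=p(\x_m\mid\x_o,y)$. Read from the other
side, it is $p(\rb\mid\x,y)=p(\rb\mid\x_o,y)$. Both say that
$p(\x,y,\rb)\,p(\x_o,y)=p(\x,y)\,p(\x_o,y,\rb)$. See also
\cite[Section 2.1]{naf}.}

\section{Preserving the Model-X Guarantees by Symmetry}\label{sec:main}

\subsection{Swapping the Hidden and Imputed Values}

The hidden values differ from their imputations in only two ways: they may
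influence the response, and they may influence the pattern. MIR removes the
first difference and MAR removes the second (Figure \ref{fig:twins}). The next
proposition makes this precise. Its last assertion is
\cite[Proposition 3]{kgy}.

\begin{proposition}\label{prop:main}
Suppose that MAR and MIR hold, and that $Q_{X_m\mid X_o}=\P_{X_m\mid X_o}$ for
every probable pattern. Then
\[
  (X,\Xh,Y,R)\eqd(\Xh,X,Y,R).
\]
In particular, $\P_{\Xh,Y}=\P_{X,Y}$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Fix a probable $\rb$. By the chain rule, the distribution of
$(X_o,X_m,Y,\Xh_m)$ restricted to the event $\{R=\rb\}$ is
\begin{equation}\label{eq:twins}
  \P_{X_o}(d\x_o)\;
  \P_{X_m\mid X_o}(d\x_m\mid\x_o)\;
  \underbrace{\P(dy\mid\x_o)}_{\text{MIR}}\;
  \underbrace{\P(R=\rb\mid\x_o,y)}_{\text{MAR}}\;
  \P_{X_m\mid X_o}(d\xh_m\mid\x_o),
\end{equation}
where each condition has deleted $\x_m$ from the factor that it labels. This
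measure is symmetric in $\x_m$ and $\xh_m$. Since $\Xh_o=X_o$ on $\{R=\rb\}$,
swapping $X$ with $\Xh$ preserves the joint distribution on each such event,
and hence overall.
\end{proof}

Formula \eqref{eq:twins} is a product of kernels, integrated against a
nonnegative measurable function. For fixed $\x_o$ it is a product of three
finite measures, in $\x_m$, $y$ and $\xh_m$, of which the first and last are
equal. The proof therefore applies as written when there is no density, for
example when $X$ is a singular Gaussian vector or $Y$ is a function of $X$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,>=stealth,
  v/.style={circle,draw,minimum size=9mm,inner sep=0pt}]
  \node[v] (o) at (0,0) {$X_o$};
  \node[v,fill=black!10] (m) at (-3,-1.5) {$X_m$};
  \node[v,fill=black!10] (h) at (3,-1.5) {$\Xh_m$};
  \node[v] (y) at (0,-1.5) {$Y$};
  \node[draw,rounded corners,minimum height=7mm] (r) at (0,-3) {$R=\rb$};
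  \draw[->] (o) -- (m);
  \draw[->] (o) -- (h);
  \draw[->] (o) -- (y);
  \draw[->] (y) -- (r);
  \draw[->] (o) to[bend left=45] (r);
  \draw[->,dashed] (m) -- node[above,pos=0.6] {\small MIR} (y);
  \draw[->,dashed] (m) -- node[below left] {\small MAR} (r);
\end{tikzpicture}
\caption{The factors of \eqref{eq:twins}. Here $\Xh_m$ is the draw that is
used if $R=\rb$. Each condition deletes one dashed arrow, after which the
shaded nodes are interchangeable.}
\label{fig:twins}
\end{figure}

\subsection{False Discovery Rate Control}

Algorithm 1 of \cite{kgy} imputes the rows independently by \eqref{eq:impute}
and passes them to a knockoff sampler built for $\P_X$. Scoring and selection
then proceed as for complete data.

\begin{proposition}\label{prop:fdr}
Suppose that the rows are independent copies of $(X,Y,R)$ and that the
hypotheses of Proposition \ref{prop:main} hold. Then the set $\hat S$ selected
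from the imputed data has the same distribution as the set selected from the
complete data, and it satisfies \eqref{eq:fdr}.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:fdr}]
By Proposition \ref{prop:main}, both datasets consist of $N$ independent
samples from $\P_{X,Y}$. The same randomized procedure is applied to both, so
the outputs have the same distribution. The complete-data output satisfies
\eqref{eq:fdr} by \cite[Theorem 3.4]{candes}.
\end{proof}

\subsection{Necessity of MIR}

We close with a converse, on which the proofs above do not depend. Its two
assumptions on $R$ hold whenever the entries are Missing Completely At Random
(MCAR), that is, $R\indep(X,Y)$.

\begin{proposition}\label{prop:converse}
Suppose that $R\indep Y\mid X$ and that, for every probable $\rb$,
$\P(R=\rb\mid X)>0$ almost surely. If imputing with
$Q_{X_m\mid X_o}=\P_{X_m\mid X_o}$ gives $\P_{\Xh,Y}=\P_{X,Y}$, then MIR
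holds.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:converse}]
Fix a Borel set $B$, and choose a measurable $g:\mathbb{R}^d\to[0,1]$ with
$g(X)=\P(Y\in B\mid X)$. Since $R\indep Y\mid X$ and \eqref{eq:impute} does
not use $Y$, we have $\Xh\indep Y\mid X$. Together with
$\P_{\Xh,Y}=\P_{X,Y}$, this gives
\[
  \E[g(X)g(\Xh)]=\E[\one\{Y\in B\}\,g(\Xh)]=\E[\one\{Y\in B\}\,g(X)]
  =\E[g(X)^2]=\E[g(\Xh)^2].
\]
Thus $\E[(g(X)-g(\Xh))^2]=0$, so $g(X)=g(\Xh)$ almost surely. For a probable
$\rb$, it follows from \eqref{eq:impute} that almost surely
\[
  0=\E\bigl[(g(X)-g(\Xh))\,\one\{R=\rb\}\bigm| X\bigr]
   =\P(R=\rb\mid X)\,\bigl(g(X)-\E[g(X)\mid X_o]\bigr).
\]
The first factor is positive, so $\P(Y\in B\mid X)=\P(Y\in B\mid X_o)$. As $B$
and $\rb$ were arbitrary, this is MIR.
\end{proof}

Since MCAR implies MAR, Propositions \ref{prop:main} and \ref{prop:converse}
show that, under MCAR, imputation from $\P_X$ preserves $\P_{X,Y}$ if and only
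if MIR holds.

\section{Discussion and Relevant Work}\label{sec:discussion}

Our results have limitations. The symmetry uses MAR for each pattern
separately, so it misses cases in which the errors of different patterns
cancel \cite{mks}. Proposition \ref{prop:converse} does not cover missingness
that depends on the response given $X$. It also concerns only the preservation
of $\P_{X,Y}$, and does not say that FDR control requires MIR.

The proof in \cite{kgy} has three stages. A four-step calculation in their
Section 2.2 writes $\P_{\Xh,Y}-\P_{X,Y}$ as a weighted sum of the errors
$Q_{X_m\mid X_o}-\P_{X_m\mid X_o,Y,R}$. Their Proposition 2 merges MAR and
MIR, by the contraction rule for conditional independence, to identify the
posterior $\P_{X_m\mid X_o,Y,R}$. A substitution then makes the errors vanish.
Manski \cite[equations (16)--(17)]{manski} has a short form of the first stage
for one block of missing variables. However it is condensed, this route must
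identify the posterior and then show that imputing from it suffices. The proof
of Proposition \ref{prop:main} has neither step, and it never conditions on
$R$.

The shortest other route that we know uses the work of Morikawa, Kano and
Sugasawa \cite[Theorem 2 and Section 2.1]{mks}. They treat imputation given
\emph{all} the observed coordinates, but their argument adapts as follows.
First, MIR shows that the imputation agrees with one that also conditions on
$Y$. Second, Bayes' formula turns the density of the imputed row into
\[
  \sum_{\rb}p(\rb)\,p(\x_o,y\mid\rb)\,p(\x_m\mid\x_o,y)
  =p(\x,y)\sum_{\rb}p(\rb\mid\x_o,y).
\]
Third, MAR shows that the last sum equals one. This is already brief, so our
saving over it is smaller than our saving over \cite{kgy}. Formula
\eqref{eq:twins} dispenses with the change of imputation model, the density
calculation and the evaluation of the sum. It only records how a row is
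generated, and it gives exchangeability along with equality of distributions.

The device behind \eqref{eq:twins} is classical, and we claim only its use to
prove this theorem. Redrawing a block of coordinates from its conditional
distribution is a Gibbs update \cite{geman}, and the symmetry between the old
and new values is its reversibility \cite{lwk}. Updates chosen with
state-dependent probabilities are discussed in \cite[Remark 13.16]{younes}.
Redrawing one fixed null variable is the basis of the conditional
randomization test \cite[Section 4]{candes}. The second-moment step in
Proposition \ref{prop:converse} is the standard argument that a bounded
harmonic function is constant along a stationary Markov chain. The bias caused
by imputing one block without the response is analyzed in \cite{mgt}, and the
need for MIR was examined by example and by simulation in \cite{kgy}.

\section{Conclusion}\label{sec:conclusion}

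Under MAR and MIR, the hidden values and their imputations from $\P_X$ enter
the distribution of a row through identical factors. This observation proves
the theorem of Koyuncu, Gittens and Yener for arbitrary distributions, and FDR
control follows. Under MCAR, the MIR condition in that theorem cannot be
weakened.

\end{document}
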